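# A PTAS for Monotone Submodular Airplane Refueling and the Optimal Value-Oracle Ratio for Every Nonincreasing Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Airplane Refueling Problem (ARP) with job weights replaced by a monotone submodular function given by a value oracle. We show that it admits a deterministic polynomial-time approximation scheme (PTAS) for arbitrary processing times, so the usual $1-1/e$ barrier is absent. The number of value queries needed for ratio $1-\varepsilon$ is $n^{(1/\varepsilon)^{\Theta(1/\varepsilon)}}$.

This follows from a general theorem. For every nonincreasing discount function $g$ in place of $1/t$, we characterize the supremum $\alpha(g)$ of the ratios attainable with polynomially many queries. A single scheme, based on a greedy rule and enumeration, attains $\alpha(g)-\varepsilon$ in polynomial time for fixed $g$ and $\varepsilon$. We prove that $\alpha(g)=1$ whenever $t\,g(t)$ is nonincreasing, and that $\alpha(t^{-\beta})=(1-\beta)^{1-\beta}$ for $0<\beta<1$. Thus ARP has the smallest positive exponent that admits an approximation scheme.

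**Keywords:** airplane refueling problem, scheduling, submodular functions, greedy algorithms, approximation schemes, query complexity

## 1 Introduction

The Airplane Refueling Problem originates in a puzzle of Gamow and Stern [1]. In scheduling terms, jobs $J=\{1,\dots,n\}$ have processing times $p_j>0$ and weights $w_j$. One seeks an order maximizing $\sum_j w_j/C_j$, where $C_j$ is the completion time of job $j$.

Harks [2] recently proved that ARP is NP-complete, and Gamzu and Segev [3] gave a PTAS. Lomachenko and Enikeev [4] analyzed a greedy rule used by Li et al. [5]. They obtained the guarantee $9/20$, raised to $1/2$ in a revised version. Their first proof compares the weight completed by two schedules at each time. It bounds the difference by a sum of individual gains, an estimate that also holds under diminishing returns. This leads to our question: how well can greedy methods sequence jobs whose rewards overlap, and how does the answer depend on the discount $1/t$?

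Let $f:2^J\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\varnothing)=0$. Write $f(j\mid X)=f(X\cup\{j\})-f(X)$. A *discount* is a nonincreasing function $g:(0,\infty)\to[0,\infty)$ that is not identically zero. We maximize
$$F(\pi)=\sum_{k=1}^n g(C_{\pi_k})\,f\bigl(\pi_k\mid\{\pi_1,\dots,\pi_{k-1}\}\bigr)$$
over permutations $\pi$, and denote the maximum by $\operatorname{OPT}$. The case $g(t)=1/t$ is *submodular ARP*. We assume $n\ge2$. Evaluating $f$ or $g$, an arithmetic operation, and rounding to a power of a fixed base each count as one step.

Several special cases have been studied. A hard deadline gives the submodular knapsack problem, whose optimal ratio is $1-1/e$ [6, 7]. A random deadline gives a bounded discount. Kawase et al. [8] obtained a constant factor for that case, and Zhang et al. [9] did so for a related ranking problem. For additive $f$, a random deadline gives the incremental knapsack problem, which has a PTAS [10]. For unit processing times, covering rewards and the discount $1/\log(1+t)$, approximation schemes appear in [11, 12]. We know of no earlier approximation scheme for submodular ARP.

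We determine the approximability for every discount. Section 2 defines a number $\alpha(g)$ using additive instances only. It measures what is lost when plentiful identical jobs must be drawn with replacement. For every fixed $g$ and $\varepsilon>0$, our algorithm runs in polynomial time and guarantees
$$F\ge(\alpha(g)-\varepsilon)\operatorname{OPT}$$
(Theorem 7). No randomized algorithm with polynomially many value queries guarantees $\alpha(g)+\varepsilon$ (Theorem 8).

We then evaluate this number. It equals $1$ whenever $t\,g(t)$ is nonincreasing (Theorem 9), which covers ARP with or without a hard deadline. For power laws, Theorems 9 and 11 give
$$\alpha(t^{-\beta})=\begin{cases}(1-\beta)^{1-\beta},&0<\beta<1,\\ 1,&\beta\ge1.\end{cases}$$
For submodular ARP we also obtain matching bounds on the dependence on $\varepsilon$ (Theorem 12). At $\beta=-p$, the expression $(1-\beta)^{1-\beta}$ is the known threshold for *minimizing* the sum of $p$-th powers of cover times, for $p\ge1$ [13, 14].

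A shift in the denominator prevents the transfer of guarantees between ARP and robust appointment scheduling [4, 15]. With submodular rewards, a shift changes the approximability itself: $\alpha(1/(u+t))<0.87$ for every $u>0$ (Proposition 13).

## 2 Replacement Criterion

As in [4, 16], we compare schedules through their completed reward. Suppose that the entries $e$ of a sequence finish at times $C_e$ and have gains $u_e\ge0$. Its *reward curve* is $W(t)=\sum_{e:C_e\le t}u_e$, and its *value* is
$$\sum_e u_e\,g(C_e)=\int_0^\infty\ \sum_{e:\,g(C_e)>z}u_e\ dz.\tag{1}$$
Each inner sum runs over a prefix. Hence a pointwise larger reward curve has at least as large a value.

**Lemma 1 (Removal of preemption).** *Consider a schedule with idle time, preemption or time sharing. Running its completed jobs consecutively, in order of completion, delays none of them.*

*Proof.* The jobs completed by time $t$ have total length at most $t$. ∎

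Let $N\ge2$ be an integer. An *$N$-fleet* is a finite list of types. Type $i$ consists of $m_i$ identical jobs of length $p_i>0$ and weight $w_i>0$. Each type is either *single*, with $m_i=1$, or *bulk*, with $m_i\ge N$. Let $A$ be the maximum of $\sum_jw_jg(C_j)$ over all orders of these jobs.

A *draw sequence* is a finite sequence of types, with unlimited repetition. An entry of type $i$ takes time $p_i$. The first $x$ entries of type $i$ have total gain
$$r_i(x)=\begin{cases}w_i\min\{x,1\},&i\text{ single},\\ m_iw_i\,(1-e^{-x/m_i}),&i\text{ bulk}.\end{cases}$$
The second line is the Poisson form of sampling with replacement. Let $B$ be the supremum of the values of draw sequences. Define
$$\alpha_N(g)=\inf_{N\text{-fleets with }A>0}\frac BA,\qquad \alpha(g)=\lim_{N\to\infty}\alpha_N(g).$$
The limit exists because $\alpha_N$ is nondecreasing in $N$. The inequalities
$$(1-1/e)\,w_i\min\{x,m_i\}\le r_i(x)\le w_i\min\{x,m_i\}\tag{2}$$
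give $1-1/e\le\alpha_N(g)\le1$.

For a set $U$ of jobs with positive weights, put
$$\Gamma_U(s)=\max\Bigl\{\sum_{j\in U}w_j(1-e^{-y_j}):\ y\ge0,\ \sum_{j\in U}p_jy_j\le s\Bigr\},\qquad
\psi_U(\lambda)=\sum_{j\in U}(w_j-\lambda p_j)^+ .$$

**Lemma 2 (Water filling).** *For $U\ne\varnothing$, the function $\Gamma_U$ is concave and differentiable on $(0,\infty)$. Its maximizer is continuous and nondecreasing in $s$, and $\Gamma_U(s)=\psi_U(\Gamma_U'(s))$.*

*Proof.* The optimality conditions of this concave program give $y_j=(\ln(w_j/(\lambda p_j)))^+$. The multiplier $\lambda$ is determined uniquely by $\sum_jp_jy_j=s$. It equals $\Gamma_U'(s)$ and decreases continuously with $s$. Finally, $w_j(1-e^{-y_j})=(w_j-\lambda p_j)^+$. ∎

## 3 The Greedy Algorithm

As in [6, 7], we enumerate a few jobs and select the others greedily. Here the enumerated jobs finish at different times, so the greedy choices must work well with several subsets of them. We therefore also enumerate a weight for each such job.

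For $L\subseteq J$ and weights $w$ on $L$, define
$$h(X)=\min_{T\subseteq L}\bigl[f(X\cup T)-w(T)\bigr],\qquad X\subseteq J\setminus L.$$

**Lemma 3 (Separation).** *The function $h$ is monotone and submodular, and*
$$f(X\cup T)\ge h(X)+w(T)\qquad\text{for all }T\subseteq L.\tag{3}$$
*Suppose that $w$ extends to a set $O\supseteq L$ with $w(U)\le f(U)$ for all $U\subseteq O$. Then $h(\varnothing)=0$, and $w(U)\le h(U)$ for all $U\subseteq O\setminus L$.*

*Proof.* Partial minimization preserves submodularity by the standard argument. If $T,T'$ attain $h(X),h(X')$, use $T\cup T'$ for $X\cup X'$ and $T\cap T'$ for $X\cap X'$. The other claims are immediate from the definition. ∎

**Greedy rule.** Given $L$, $w$ and a cap $\Delta>0$, start with $X=\varnothing$. Repeatedly append a job $j\notin X\cup L$ maximizing
$$\phi_j(X)=\frac{\min\{h(j\mid X),\Delta\}}{p_j}.$$
Let $X(s)$ be the longest prefix of the resulting order whose length is at most $s$.

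The next lemma refines the usual analysis of the density greedy rule [17].

**Lemma 4 (Greedy curve).** *Suppose that $h(\varnothing)=0$. Let $U\subseteq J\setminus L$ carry weights $0<w_j\le\Delta$ with $w(U')\le h(U')$ for all $U'\subseteq U$. Then $h(X(s))\ge\Gamma_U(s)-\Delta$ for all $s\ge0$.*

*Proof.* Assume $U\neq\varnothing$. Consider a step with current set $X$ and maximum priority $\lambda$, and let $U'=\{j\in U:w_j>\lambda p_j\}$. Every $j\in U'$ satisfies $\min\{h(j\mid X),\Delta\}\le\lambda p_j<\Delta$, so $h(j\mid X)\le\lambda p_j$. Therefore $w(U')\le h(U')\le h(X)+\lambda p(U')$, that is,
$$\psi_U(\lambda)\le h(X).\tag{4}$$

While the job selected in this step is running, put $H(s)=h(X)+\lambda(s-p(X))$. The function $H$ is right-continuous and piecewise linear, and all its jumps are upward. Also $H(0)=0$ and $H(s)\le h(X(s))+\Delta$.

Wherever $H(s)<\Gamma_U(s)$ and $H$ is differentiable, (4) and Lemma 2 give $\psi_U(H'(s))<\psi_U(\Gamma_U'(s))$, so $H'(s)>\Gamma_U'(s)$. Thus $H-\Gamma_U$ increases wherever it is negative, and so it never becomes negative. After the last job, $h(X(s))\ge w(U)\ge\Gamma_U(s)$. ∎

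**Candidates.** Fix $N\ge2$ and an integer $q\ge8$, and set
$$\varepsilon=\frac1q,\qquad\eta=\varepsilon2^{-q},\qquad D=q(N+q)(2q+1),\qquad K=\frac{2(q+1)D}{\eta}.$$
Let $\mathcal W$ consist of the integer powers of $1+\varepsilon$ that lie in $[\varepsilon f(\{j\})/(2n),\,f(\{j\})]$ for some $j$.

Run the greedy rule for every $L$ with $|L|\le K$, every $w:L\to\mathcal W$ and every $\Delta\in\mathcal W$. A *candidate* is a sequence obtained by inserting the jobs of $L$, in any order and at any positions, into a prefix of the corresponding greedy order. The empty sequence is a candidate. The list of candidates does not depend on $g$.

**Combining candidates.** We split the range of $g$ into bands using the shifting technique [18], and join the bands by a dynamic program over rounded profits. A related decomposition for additive rewards appears in [10].

Let $Z=\max_jf(\{j\})g(p_j)$. Then $Z\le\operatorname{OPT}\le nZ$, so we may assume $Z>0$. For a shift $\theta\in\{0,\dots,q-1\}$ and $b\in\mathbb Z$, put $z_b=2^{\theta+bq}$. Let $\mathcal B$ be the set of $b$ for which $[z_b,z_{b+1})$ meets $[\varepsilon g(p_j)/n,\,g(p_j)]$ for some $j$. Then $|\mathcal B|=O(n\log(nq))$.

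A *selection* assigns a candidate $\gamma_b$ to each $b\in\mathcal B$. The candidates run consecutively in decreasing order of $b$, and a repeated job takes time at each occurrence. If $\gamma_b$ starts at time $s$, its *score* is
$$\int_{z_b}^{z_{b+1}}f\bigl(\{j\in\gamma_b:\ g(s+C_j^{\gamma_b})>z\}\bigr)\,dz,\tag{5}$$
where $C_j^{\gamma_b}$ is measured from the start of $\gamma_b$. This integral is a sum of at most $n$ terms and is nonincreasing in $s$.

**Algorithm 1.**

1. Generate all candidates. Perform steps 2–4 for every shift $\theta$.
2. Round each score down to a multiple of $\varepsilon Z/|\mathcal B|$.
3. Process $\mathcal B$ in decreasing order, starting from the empty selection. Extend every stored partial selection by every candidate. For each rounded total score, keep one extension of minimum length.
4. Take the stored complete selection with the largest rounded score. Keep the first occurrence of each job and append all missing jobs.
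5. Return the best permutation found.

## 4 Approximation Guarantee

We first extract a fleet from an optimal schedule. We then show that the candidates imitate all draw sequences of this fleet.

**Lemma 5.** *There are a set $O\subseteq J$, weights $w:O\to\mathcal W$ and an $N$-fleet with the following properties.*

1. *$w(U)\le f(U)$ for all $U\subseteq O$.*
2. *$O$ is partitioned into sets $O_i$, one per type. The set $O_i$ has $m_i$ jobs, each of weight $w_i$ and length at most $p_i$. For single types the length is exactly $p_i$.*
3. *For each weight and each $a\in\mathbb Z$, at most $q(N+q)$ single types have that weight and a length in $[2^a,2^{a+1})$.*
4. *$A\ge(1-3\varepsilon)\operatorname{OPT}$.*

*Proof.* Let $w_j^*$ and $C_j^*$ be the marginal gains and completion times in an optimal schedule. Submodularity gives $w^*(U)\le f(U)$ for all $U$ [19]. Let $O$ contain the jobs with $w_j^*g(C_j^*)\ge\varepsilon\operatorname{OPT}/n$. Since $\operatorname{OPT}\ge f(\{j\})g(C_j^*)$, these jobs satisfy $\varepsilon f(\{j\})/n\le w_j^*\le f(\{j\})$.

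Round each such gain down to a power $w_j$ of $1+\varepsilon$. Then $w_j\in\mathcal W$, property 1 holds, and
$$\sum_{j\in O}w_jg(C_j^*)\ge(1-2\varepsilon)\operatorname{OPT}.$$

Divide each interval $[2^a,2^{a+1})$ into $q$ equal parts. A *class* consists of the jobs of $O$ with a common weight and with lengths in a common part. If a class has fewer than $N+q$ jobs, each becomes a single type. Otherwise its first $q$ jobs in the optimal order become single types. The rest form one bulk type, whose length is the largest length in the class. This gives properties 2 and 3.

For property 4, keep the single jobs in their optimal time slots. Divide the slots of each bulk type into consecutive groups of $q+1$, the last possibly shorter. Within a group, process jobs of that type one after another, with preemption. Each slot has length at least $p_i/(1+\varepsilon)$. Hence, for $k\le q$, the $k$-th job finishes by the end of slot $k+1$.

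We therefore lose at most the contribution of the first slot of each group. That slot is preceded by $q$ jobs of its class, each contributing at least as much, and these sets of $q$ jobs are disjoint. The loss is at most an $\varepsilon$ fraction. Lemma 1 completes the proof. ∎

**Lemma 6 (Simulation).** *Let $\tau$ be a draw sequence of this fleet with total gain $V$. Some candidate $\gamma$ is no longer than $\tau$ and satisfies*
$$W_\gamma(t)\ge W_\tau(t)-3\eta V\qquad\text{for all }t\ge0.$$

*Proof.* Assume $V>0$. Call a type *heavy* if $w_i>2V/K$, and *light* otherwise.

If a heavy type $i$ occurs $x$ times, assign distinct jobs of $O_i$ to its first $\min\{x,m_i\}$ entries. Let $L$ be the set of assigned jobs. By (2), $V\ge w(L)/2$, so $|L|\le K$. At every time, the jobs assigned to completed entries weigh at least as much as the gain of all completed heavy entries. If there is no light type, these jobs form the required candidate.

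Otherwise let $U$ be the union of the sets $O_i$ over light types, and let $\Delta\in\mathcal W$ be the largest light weight. Then
$$(q+1)D\Delta\le\eta V.\tag{6}$$
Fix $t$, and let $s(t)$ be the total length of the light entries completed by time $t$. We claim that their gain is at most
$$\Gamma_U(s(t))+2\eta V.\tag{7}$$
To prove this, we construct a feasible vector $y$ for $\Gamma_U(s(t))$. Coordinates not specified below are zero.

For a light bulk type with $x_i$ completed entries, put $y_j=x_i/m_i$ for all $j\in O_i$. This reproduces its gain and uses no more time.

For completed light single types, we use a shift as in linear grouping [20]. Take the jobs of one weight, sort them by decreasing length, and discard the first $D$. By property 3, any $D+1$ of these jobs meet at least $2q+2$ dyadic intervals. Each remaining job is therefore shorter, by a factor of at least $4^q$, than the job $D$ places before it. We can thus put $y_j=4^q$ for every remaining job without using more time.

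The remaining jobs lose at most $e^{-4^q}V\le\eta V$ in total. The discarded jobs, over all weights, weigh at most
$$D\Delta\sum_{k\ge0}(1+\varepsilon)^{-k}=(q+1)D\Delta\le\eta V.$$
This proves (7).

Now follow the timetable of $\tau$. During a heavy entry, run its assigned job, if there is one. During light entries, run the greedy order for $(L,w,\Delta)$ with preemption. By time $t$ we have completed $X(s(t))$ and a set $T\subseteq L$ whose weight covers the heavy gain. Lemmas 3 and 4, together with (6) and (7), give
$$f\bigl(X(s(t))\cup T\bigr)\ge w(T)+\Gamma_U(s(t))-\Delta\ge W_\tau(t)-3\eta V.$$
Lemma 1 turns this schedule into the required candidate. ∎

**Theorem 7.** *For every discount $g$, Algorithm 1 takes $n^{N2^{O(1/\varepsilon)}}$ steps and returns a permutation with*
$$F\ge(\alpha_N(g)-14\varepsilon)\operatorname{OPT}.$$
*In particular, for fixed $g$, every ratio below $\alpha(g)$ is attainable in deterministic polynomial time.*

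*Proof.* There are $(nq)^{O(K)}$ candidates, and one evaluation of $h$ takes at most $2^K$ queries. By (1) and monotonicity, the permutation obtained from any selection has value at least the total score of that selection. Total scores are therefore at most $nZ$, and step 3 stores at most $nq|\mathcal B|+1$ selections at a time. Since $K=N2^{O(q)}$, the time bound follows.

Starting a candidate earlier cannot reduce its score. By induction, every partial selection is matched by a stored one that is no longer and has at least the same rounded score. Thus the returned value is at least the best total score minus $\varepsilon Z$. It remains to exhibit a good selection.

Take a draw sequence $\sigma$ of the fleet in Lemma 5 with value
$$B_0=\sum_eu_eg(C_e)\ge(\alpha_N(g)-\varepsilon)A.$$
Let $\tau_b$ consist of its entries with $g(C_e)\in[z_b,z_{b+1})$. These entries are consecutive. Let $V_b$ be the total gain of $\tau_b$ as a draw sequence on its own. Since each $r_i$ is concave, every entry gains at least as much in $\tau_b$ as in $\sigma$.

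For $b\in\mathcal B$, let $\gamma_b$ be the candidate given by Lemma 6 for $\tau_b$. In this selection, $\gamma_b$ starts no later than $\tau_b$ starts in $\sigma$. Hence, for each $z$, the integrand in (5) is at least
$$\sum_{e\in\tau_b:\ g(C_e)>z}u_e-3\eta V_b .$$
Since $\eta z_{b+1}=\varepsilon z_b$, the score of $\gamma_b$ is at least
$$\sum_{e\in\tau_b}u_e\bigl(g(C_e)-z_b\bigr)-3\varepsilon z_bV_b.\tag{8}$$
We bound the three differences between the sum of (8) and $B_0$.

First, consider an entry of type $i$ in a band outside $\mathcal B$. For $j\in O_i$ we have $g(C_e)\le g(p_j)$, so in fact $g(C_e)<\varepsilon g(p_j)/n$. Type $i$ gains at most $w(O_i)$ in total. These entries therefore contribute at most $\sum_{j\in O}\varepsilon w_jg(p_j)/n\le\varepsilon Z$.

Second, for a fixed entry with $g(C_e)>0$, the average over $\theta$ of $z_b/g(C_e)$ is at most $q^{-1}\sum_{k\ge0}2^{-k}=2\varepsilon$. Some shift thus satisfies $\sum_b\sum_{e\in\tau_b}u_ez_b\le2\varepsilon B_0$.

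Third, $V_b\le\sum_{e:g(C_e)\ge z_b}u_e$ because each $r_i$ is nondecreasing. Summing a geometric series gives $\sum_bz_bV_b\le2B_0$.

Consequently,
$$F\ge(1-8\varepsilon)B_0-2\varepsilon Z\ge(\alpha_N(g)-14\varepsilon)\operatorname{OPT}.\qquad∎$$

## 5 A Matching Lower Bound

We hide each bulk type among many jobs of the same length. The indistinguishability argument follows [7, 21].

**Theorem 8.** *Fix a discount $g$, an integer $N\ge2$ and $0<\varepsilon\le1/4$. Suppose that a randomized algorithm has expected value at least $(\alpha_N(g)+2\varepsilon)\operatorname{OPT}$ on every instance. Then it makes $\Omega(n^{\varepsilon N})$ value queries in the worst case, where the constant depends on $g,N,\varepsilon$. In particular, polynomially many queries cannot guarantee a ratio above $\alpha(g)$.*

*Proof.* We may assume $\alpha_N(g)+2\varepsilon\le1$. Choose an $N$-fleet with $B/A\le\alpha_N(g)+\varepsilon/4$. It has a bulk type, since $B<A$. Keep the single jobs, with additive weights. Replace each bulk type by a pool $J_i$ of $\Theta(n)$ jobs of length $p_i$. Choose a uniformly random subset $O_i\subseteq J_i$ of size $m_i$.

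Put $k=\varepsilon N$ and
$$\varphi_i(a)=\begin{cases}e^{-a/m_i},&0\le a\le k,\\ e^{-k/m_i}\bigl(1-(a-k)/m_i\bigr),&k\le a\le m_i.\end{cases}$$
This function is nonnegative, decreasing and convex, and it is at most $e^{-a/m_i}$. A set with $a$ jobs in $O_i$ and $b$ jobs in $J_i\setminus O_i$ receives from this pool the reward
$$m_iw_i\min\bigl\{1-e^{-1/\varepsilon},\ 1-\varphi_i(a)e^{-b/m_i}\bigr\}.\tag{9}$$
Both marginal gains of $1-\varphi_i(a)e^{-b/m_i}$ are nonnegative and nonincreasing in $a$ and $b$. Truncation and addition preserve monotone submodularity, so the total reward $f$ is admissible.

The slope of $1-\varphi_i$ is at least $(1-\varepsilon)/m_i$, and $1-e^{-1/\varepsilon}\ge1-\varepsilon$. Hence any $a$ jobs of $O_i$ earn at least $(1-\varepsilon)aw_i$. By (1), $\operatorname{OPT}\ge(1-\varepsilon)A$.

Let $f^0$ be obtained by replacing $\varphi_i(a)$ with $e^{-a/m_i}$ in (9). This function is admissible and does not depend on the sets $O_i$. Under $f^0$, every permutation has value at most $B$.

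The functions $f$ and $f^0$ differ on a set $S$ only if, for some $i$,
$$|S\cap J_i|<m_i/\varepsilon\qquad\text{and}\qquad|S\cap O_i|>k.$$
A fixed set of at most $\lceil m_i/\varepsilon\rceil$ jobs contains more than $k$ jobs of $O_i$ with probability $O(n^{-k})$.

Suppose that the algorithm makes at most $Q$ queries. Fix its random bits and run it on $f^0$. Apply the last estimate to each query, and to the first $\lceil m_i/\varepsilon\rceil$ jobs of each pool in its output. Except with probability $O((Q+1)n^{-k})$, the run on $f$ is identical, and $f=f^0$ on every prefix of the output. The expected ratio is therefore at most
$$\frac{B}{(1-\varepsilon)A}+O\bigl((Q+1)n^{-k}\bigr)\le\alpha_N(g)+\frac53\varepsilon+O\bigl((Q+1)n^{-k}\bigr).$$
This forces $Q=\Omega(n^k)$. For the last claim, use $\alpha_N\le\alpha$ and take $\varepsilon N$ larger than the degree of the query bound. ∎

## 6 Airplane Refueling and Power Laws

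By Theorems 7 and 8, it remains to compare $A$ and $B$. The *density* of a job is $w_j/p_j$.

**Theorem 9.** *If $t\,g(t)$ is nonincreasing, then $\alpha_N(g)\ge1-O(\ln\ln N/\ln N)$ as $N\to\infty$, with an absolute constant. In particular, $\alpha(g)=1$.*

*Proof.* Let $N$ be large, and put $\delta=1/\ln N$ and $R=\lfloor\log_2(\delta\sqrt N)\rfloor$. Fix an optimal order of an $N$-fleet.

Keep in place the single jobs and the first $k_i=\lceil\delta m_i\rceil$ jobs of each bulk type. Remove the other jobs, and call the time they occupied *free*. We refill this time from a *reserve* of $k_i$ further jobs of each bulk type. The new schedule uses at most $2k_i\le4\delta m_i$ jobs of bulk type $i$. As a draw sequence, it therefore gains at least $e^{-4\delta}w_i$ from each. It suffices to bound its additive value.

Period $a\in\mathbb Z$ is the interval $(2^a,2^{a+1}]$. A bulk type is *eligible* in period $a$ if $p_i\le2^a/\sqrt N$. During the free time of a period, process the eligible unfinished reserve jobs in decreasing order of density, with preemption. A job left incomplete at the end of the period returns to the reserve, and its progress is discarded.

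*A bound on the available reward.* Let $M_a(\lambda)$ be the sum of $m_ip_i$ over the types eligible in period $a$ with density above $\lambda$. Then
$$E_a=\int_0^\infty\min\{2^a,M_a(\lambda)\}\,d\lambda$$
is the fractional knapsack optimum of all jobs of eligible types, with capacity $2^a$. Each such job weighs at most $E_a/\sqrt N$. Hence some set of them has length at most $2^{a-1}$ and weight at least $E_a/2-E_a/\sqrt N\ge E_a/4$.

Run these sets in increasing order of $a$, skipping repetitions. This completes weight at least $E_a/4$ by time $2^a$. Since $g(2^a)-g(2^{a+1})\ge g(2^a)/2$, we obtain
$$\sum_ag(2^a)E_a\le8A.\tag{10}$$

*The loss from refilling.* For the moment, let both the removed and the reserve jobs earn continuously, at a rate equal to their density times $g(t)$. This can only overstate the value of the removed jobs. Let $\mathcal D(\lambda)$ be the set of free times at which the old schedule runs a job of density above $\lambda$ and the new one does not. The loss is at most $\int_0^\infty\int_{\mathcal D(\lambda)}g(t)\,dt\,d\lambda$.

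Fix $a$ and $\lambda$. Put $M=M_a(\lambda)$ and $\mathcal D_a=\mathcal D(\lambda)\cap(2^a,2^{a+R}]$. Consider $t\in\mathcal D_a$.

- The removed job at time $t$ has at least $\delta N$ predecessors of its type. Its length is thus at most $t/(\delta N)\le2^a/\sqrt N$, so its type is counted in $M$. Hence $\mathcal D_a$ has measure at most $M$.
- All reserve jobs of the types counted in $M$ are finished by time $t$. Hence $t\ge\delta M$.

Using $g(t)\le2^ag(2^a)/t$, we get
$$\int_{\mathcal D_a}g\le2^ag(2^a)\ln\Bigl(1+\frac{M}{\max\{2^a,\delta M\}}\Bigr)\le\ln(1+1/\delta)\,g(2^a)\min\{2^a,M\}.$$
Every time belongs to exactly $R$ of the intervals $(2^a,2^{a+R}]$. Sum over $a$, integrate over $\lambda$ and apply (10). The loss is at most $8A\ln(1+1/\delta)/R$.

*The loss from paying at completion.* For the reserve work of period $a$, completed weight lags behind continuously earned weight by at most $E_a/\sqrt N$. There is no lag before time $2^a$. Paying only at completion therefore costs at most $g(2^a)E_a/\sqrt N$. By (10) and Lemma 1,
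$$B\ge e^{-4\delta}\Bigl(1-\frac{8\ln(1+1/\delta)}{R}-\frac8{\sqrt N}\Bigr)A.\qquad∎$$

The next family supplies the upper bounds on $\alpha_N$. Disjoint groups with power-law weights are also used in the hardness proofs of [13, 14].

**Lemma 10.** *Let $0<c<1$. Consider types $i=1,\dots,m$ with $m_i=N$, $p_i=1/N$ and $w_i=i^{-c}/N$. Every draw sequence satisfies*
$$W(t)\le\min\Bigl\{t,\ \frac{c^c\,t^{1-c}}{1-c},\ \frac{m^{1-c}}{1-c}\Bigr\}.$$

*Proof.* The first bound holds because all densities are at most $1$. The third is an upper bound on the total weight.

For the second, put $Y=t/c$ and $\lambda=Y^{-c}$. The function
$$\chi(v)=\max_{y\ge0}\,[v(1-e^{-y})-\lambda y]$$
is nondecreasing. It vanishes for $v\le\lambda$ and equals $v-\lambda-\lambda\ln(v/\lambda)$ otherwise. Hence
$$W(t)\le\lambda t+\sum_i\chi(i^{-c})\le\lambda t+\int_0^Y\chi(x^{-c})\,dx=cY^{1-c}+\frac{c^2Y^{1-c}}{1-c}=\frac{c^c\,t^{1-c}}{1-c}.\qquad∎$$

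For $g(t)=t^{-\beta}$, the value of a reward curve is $\int_0^\infty W\,d\mu$, where $d\mu=\beta t^{-\beta-1}dt$. Moreover, $\int W(\kappa t)\,d\mu(t)=\kappa^\beta\int W\,d\mu$ for every $\kappa>0$.

**Theorem 11.** *For $0<\beta<1$, we have $\alpha(t^{-\beta})=(1-\beta)^{1-\beta}$.*

*Proof.* Put $c=1-\beta$. In the fleet of Lemma 10, the natural order gives $A\ge\sum_{i\le m}i^{-c}i^{-\beta}\ge\ln m$. Integrating the three bounds over $(0,1]$, $(1,m]$ and $(m,\infty)$ gives
$$B\le\beta/c+c^c\ln m+1/\beta .$$
Letting $m\to\infty$ shows that $\alpha_N\le c^c$ for every $N$.

For the converse, put $\kappa=c^{-c/\beta}$. Since $\ln(1/c)\ge\beta$, we have $\kappa\ge e^c\ge1+c$. Take any $N$-fleet with a bulk type, since otherwise $B=A$. Let $W^*$ be the reward curve of an optimal order. Let $\Gamma=\Gamma_U$, where $U$ is the set of all bulk jobs.

If a single job of length $p$ finishes at time $C$ in the optimal order, run it during $(\kappa C-p,\kappa C]$. These intervals are disjoint. Share all remaining time among the bulk types according to Lemma 2. After $s$ units of this time, bulk type $i$ has made a real number $x_i=m_iy_j$ of draws, where $j$ is any job of that type, and $\sum_ir_i(x_i)=\Gamma(s)$. Let $\widehat W$ be the resulting reward curve, with fractional draws counted, and put $\widehat B=\int\widehat W\,d\mu$.

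Fix $u>0$. Suppose that by time $u$ the optimal order has spent time $\ell\le u$ on single jobs and has completed single jobs of weight $v$. Its completed bulk jobs weigh at most $\psi_U(\lambda)+\lambda(u-\ell)$ for every $\lambda>0$. Taking $\lambda=\Gamma'(cu)$ gives
$$W^*(u)\le v+\Gamma(cu)+(u-\ell)\Gamma'(cu).$$

By time $\kappa u$, the new schedule has completed the same single jobs. It has spent at most $\ell$ on single jobs, because $(p-\kappa(C-u))^+\le(p-(C-u))^+$ for $C>u$. Since $\kappa u-\ell\ge cu$, concavity gives
$$\widehat W(\kappa u)\ge v+\Gamma(\kappa u-\ell)\ge v+\Gamma(\kappa u)-\ell\,\Gamma'(cu).\tag{11}$$
Subtracting eliminates the single jobs:
$$W^*(u)-\widehat W(\kappa u)\le\Gamma(cu)+u\Gamma'(cu)-\Gamma(\kappa u).$$

The integral $I=\int\Gamma\,d\mu$ is finite, because $\Gamma$ is bounded and $\Gamma(s)=O(s)$. By scaling and integration by parts, the right-hand side above integrates to
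$$(c^\beta+\beta c^{\beta-1}-\kappa^\beta)I=(c^{-c}-\kappa^\beta)I=0.$$
Thus $\widehat B\ge\kappa^{-\beta}A=c^cA$.

It remains to count only whole draws. At time $t$, rounding every $x_i$ down loses at most $\sum_iw_i\min\{1,x_i\}$. The numbers $x_i'=N\min\{1,x_i\}$ satisfy $x_i'\le m_i$ and $\sum_ip_ix_i'\le Nt$. By (2), the loss is at most $2\Gamma(Nt)/N$, whose integral is $2N^{-c}I$.

By the first inequality in (11), $\widehat W(\kappa u)\ge\Gamma(cu)$. Hence $I\le(\kappa/c)^\beta\widehat B=\widehat B/c$. Applying Lemma 1 to longer and longer initial parts of the schedule, we obtain, for large $N$,
$$B\ge(1-2N^{-c}/c)\,c^cA.$$
Now let $N\to\infty$. ∎

**Theorem 12.** *For all sufficiently small $\varepsilon>0$, submodular ARP has a deterministic $(1-\varepsilon)$-approximation algorithm taking $n^{(1/\varepsilon)^{O(1/\varepsilon)}}$ steps. Every randomized algorithm with this guarantee in expectation needs $n^{(1/\varepsilon)^{\Omega(1/\varepsilon)}}$ value queries for large $n$.*

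*Proof.* By Theorem 9, some $N=(1/\varepsilon)^{O(1/\varepsilon)}$ satisfies $\alpha_N(1/t)\ge1-\varepsilon/2$. Theorem 7 with $q=\lceil28/\varepsilon\rceil$ gives the algorithm.

For the lower bound, use Lemma 10 with $m=N$ and $c=1/\ln N$, so that $N^{-c}=1/e$. The natural order gives
$$A\ge\sum_{k=1}^N\frac1k+\sum_{i=2}^Ni^{-1-c}\ge\ln N+(1-1/e)\ln N-1.$$
No entry finishes before time $1/N$. Integrating the three bounds of Lemma 10 against $t^{-2}$ over $[1/N,1]$, $(1,N]$ and $(N,\infty)$ gives
$$B\le\ln N+c^c(1-1/e)\ln N+O(1).$$
Since $c^c=\exp(-\ln\ln N/\ln N)$, it follows that
$$\alpha_N(1/t)\le1-\Omega(\ln\ln N/\ln N).$$
Hence some $N=(1/\varepsilon)^{\Omega(1/\varepsilon)}$ satisfies $\alpha_N(1/t)\le1-3\varepsilon$. Theorem 8 then requires $\Omega(n^{\varepsilon N})$ queries. ∎

**Proposition 13.** *If $g$ is nonconstant and $\int_0^1g<\infty$, then for every $T>0$,*
$$\alpha(g)\le\frac{\int_0^\infty g(Tt)e^{-t}\,dt}{\int_0^1g(Tt)\,dt}<1.$$

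*Proof.* Take one type with $m$ jobs of length $T/m$ and weight $1/m$. Then $B$ is at most the numerator, and $A$ tends to the denominator as $m\to\infty$.

Let $x(z)$ be the length of the interval $\{t>0:g(Tt)>z\}$. The numerator equals $\int_0^\infty(1-e^{-x(z)})\,dz$, and the denominator equals $\int_0^\infty\min\{1,x(z)\}\,dz$. Since $g$ is nonconstant, $0<x(z)<\infty$ on a set of positive measure. This gives the strict inequality. ∎

For a deadline at time $T$, this recovers the value $1-1/e$. For $g(t)=1/(u+t)$ and $T=u$, the bound is $0.5963\ldots/\ln2<0.87$. The hard instances here use jobs much shorter than $u$.

## 7 Conclusions

For monotone submodular rewards and arbitrary processing times, $\alpha(g)$ is the approximation threshold of every nonincreasing discount in the value-oracle model. The list of greedy candidates that approaches this threshold does not depend on the discount. For $g(t)=t^{-\beta}$ with $\beta>0$, a PTAS exists exactly when $\beta\ge1$.

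The scheme is not intended for practical use. Theorem 12 shows that its large exponent is unavoidable for submodular ARP. The lower bounds concern oracle access and do not apply to the additive problem.

We have not computed $\alpha(g)$ for the discounts $e^{-t}$ and $1/(1+t)$. It also remains to characterize all discounts with $\alpha(g)=1$. Theorem 9 gives a sufficient condition, and Proposition 13 gives a necessary one.
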